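# A PTAS for the General Scheduling Problem with Identical Release Dates on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the General Scheduling Problem (GSP) every job has a processing time and a non-decreasing cost function of its completion time, and the total cost is to be minimized. For identical release dates, a QPTAS is known on one machine when the input numbers are quasi-polynomially bounded. In polynomial time, the best known ratios are $4+\varepsilon$ on one machine and $O(1)$ on identical machines with preemption and migration.

We give a deterministic $(1+\varepsilon)$-approximation for identical release dates on $m$ identical machines with preemption and migration. It runs in time $N^{O_\varepsilon(m)}$, where $N$ is the binary input length. This is a PTAS for every fixed $m$, with no bound on the input numbers.

We also show that the exponent must grow with $m$. Under the Exponential Time Hypothesis (ETH), there is no PTAS when $m$ is part of the input and processing times are given in binary.

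## 1 Introduction

An instance of GSP with identical release dates consists of $m$ identical machines and jobs $J=\{1,\dots,n\}$, all available at time $0$. Job $j$ has a size $p_j\in\mathbb N$ and a non-decreasing cost function $f_j:\mathbb N_0\to\mathbb N_0\cup\{\infty\}$ with $f_j(0)=0$. Jobs may be preempted and migrated at integer times, but no job runs on two machines at once. We minimize $\sum_j f_j(C_j)$, where $C_j$ is the completion time of $j$. The cost functions may be given by value oracles. The input length $N$ includes the bit lengths of the sizes and of the largest finite cost.

The model contains weighted tardiness, the weight of late jobs, hard deadlines, and any mixture of them. It is strongly NP-hard for $m=1$. For this case Antoniadis, Hoeksma, Meißner, Verschae and Wiese [1] gave a QPTAS for quasi-polynomially bounded numbers. The best published ratios in polynomial time are $4+\varepsilon$ on one machine [10] and $O(1)$ on several [5].

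We strengthen the theorem of [1] in three ways: the running time becomes polynomial, the numbers are unrestricted, and any fixed number of machines is allowed. Under ETH, the word "fixed" cannot be removed from this statement.

### 1.1 General Scheduling Problem and covering

Following [6, 17, 5], we choose a deadline for each job. A vector $C\in\mathbb N_0^n$ is *feasible* if some schedule meets all its deadlines. Write $x^+=\max\{x,0\}$ and

$$W_t(C)=\sum_j\bigl(p_j-(C_j-t)^+\bigr)^+,\qquad 
\Phi_t(C)=\sum_{j:\,C_j\le t}p_j+\max_X\sum_{j\in X}(p_j+t-C_j),$$

where $X$ ranges over sets of at most $m-1$ jobs with $C_j>t$.

**Lemma 1.** The following are equivalent:

- (a) $C$ is feasible.
- (b) $W_t(C)\le mt$ for all $t\ge0$.
- (c) $\Phi_t(C)\le mt$ for all $t\in\{0,C_1,\dots,C_n\}$.

*Proof.* At least $W_t(C)$ work must be done by time $t$, and $\Phi_t\le W_t$. So (a) implies (b), and (b) implies (c).

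By Horn's flow formulation [15], $C$ is feasible if, for every job set $Y$, the total size $p(Y)$ is at most the sum of the $\min\{m,|Y|\}$ largest deadlines in $Y$. A schedule is then found in polynomial time. Let $t$ be the $m$-th largest deadline in $Y$, or $0$ if $|Y|<m$, and let $X=\{j\in Y:C_j>t\}$. Condition (c) gives $p(Y)\le mt+\sum_{j\in X}(C_j-t)$, which is that sum. ∎

Postponing a job lowers $W_t$ on a range of times, so GSP is a covering problem. For $m=1$ it contains UFP-Cover, in which demands on a line are covered by intervals with heights and costs [14, 1]. On several machines the intervals become trapezoids [5].

### 1.2 Our Contribution

Our first result is a $(1+\varepsilon)$-approximation in time $N^{O_\varepsilon(m)}$ for the problem defined above (Theorem 11). In particular, it gives a PTAS for UFP-Cover.

The algorithm is a dynamic program over a tree of time intervals. Each node stores a set of job parts, and pays for those that its parent does not store. Most of the work lies in showing that sets described by $O_\varepsilon(m\log N)$ bits suffice. There are three ingredients.

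1. We buy a little slack, after which all large unfinished jobs at any time have a short description, however many there are.
2. We replace the machine constraints by a monotone sequence of knapsack constraints, each with a short description.
3. We use Brouwer's theorem to give lengths to the time points. In this metric, a small job part that is long relative to its density is always bought, and the ends of all parts can be rounded cheaply.

The metric and the slack appear only in the analysis.

**Unbounded number of machines.** Our second result assumes ETH and uses exponentially large sizes. There is an $\varepsilon_0>0$ such that no $(1+\varepsilon_0)$-approximation runs in time $f(m)N^{O((\log m)^\alpha)}$, for any computable $f$ and any $\alpha<1$ (Theorem 15). We leave open the gap between $\log m$ and $m$ in the exponent.

### 1.3 Other related work

Bansal and Pruhs [6] introduced the covering view. On one machine they obtained ratio $16$ for identical release dates, and a doubly logarithmic ratio in general. Moseley [17] gave a doubly logarithmic ratio for several machines and identical release dates, before the constant of Bansal and Batra [5].

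With release dates on one machine, Armbruster, Rohwedder and Wiese gave a PTAS for weighted flow time [2]. They also gave a quasi-polynomial time $(2+\varepsilon)$-approximation for GSP with quasi-polynomially bounded sizes [3].

UFP-Cover has a $4$-approximation [7], a QPTAS for bounded numbers [14], and a $2$-approximation when at most two heights occur on each edge [16]. Its packing version has a PTAS [11].

We use several ideas from earlier work:

- Cutting jobs into blocks of constantly many parts comes from [1]; see also [3].
- Buying the unselected jobs that reach farthest comes from [14, 1].
- Calling a job large relative to the local slack follows [12].
- Encoding correlated guesses along a root-to-leaf path in few bits resembles [18].
- Relating lengths on the line to densities resembles the use of dual prices in [8].
- The randomly shifted grid is as in [4].

## 2 PTAS for GSP with identical release dates

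We assume that $1/\varepsilon$ is a large integer, that $m\le n$, and that $p_1\le\dots\le p_n$. We set $p_0=0$ and compare jobs by index. Some optimal schedule ends by time $T=p(J)$.

By binary search we find the least integer $F$ for which the deadlines $\max\{t\le T:f_j(t)\le F\}$ are feasible. If there is none, or if $F=0$, we are done. Otherwise $F\le\mathrm{OPT}\le nF$, and after scaling the costs,

$$n/\varepsilon\le \mathrm{OPT}\le n^2/\varepsilon .$$

Let $L=O_\varepsilon(\log N)$ be least with $(1+\varepsilon)^L\ge n^2/\varepsilon$. Put $d_j^{-1}=0$ and $d_j^i=\max\{t\le T:f_j(t)\le(1+\varepsilon)^i\}$ for $0\le i\le L$. These numbers form the set $\mathcal T$ of *points*. The *step* $(j,i)$ has *level* $i$ and size $p_j$. It *covers* the points $t$ with $d_j^{i-1}\le t<d_j^i$.

Let $K=1/\varepsilon^2$ and choose an offset in $\{0,\dots,K-1\}$. We cut the steps of each job into *blocks*, cutting after every level congruent to the offset modulo $K$. Step $e=(j,i)$ costs $c_e=(1+\varepsilon)^i$ if it is first in its block, and $c_e=(1+\varepsilon)^i-(1+\varepsilon)^{i-1}$ otherwise. With $\kappa=(1+\varepsilon)^K/\varepsilon$,

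$$c(B)\le\kappa c_e\quad\text{for every step } e \text{ of a block } B.\tag{1}$$

A set of steps is *closed* if with each step it contains the earlier steps of the same block. It is a *prefix set* if with each step it contains all earlier steps of the same job.

For a closed set $A$, let $C_j(A)$ be the largest $d_j^i$ with $(j,i)\in A$, or $0$ if there is none. Costs telescope within a block, so $\sum_jf_j(C_j(A))\le c(A)$. Job $j$ is *active* at $t$ in a prefix set $A$ if $C_j(A)>t$. Equivalently, $A$ contains a step of $j$ covering $t$.

**Lemma 2.** For some offset there is a prefix set $O$ such that $C(O)$ is feasible and $c(O)\le(1+O(\varepsilon))\mathrm{OPT}$.

*Proof.* Take the steps of $j$ up to the least level $i_j$ for which $d_j^{i_j}$ is at least its optimal completion time. Then $\sum_j(1+\varepsilon)^{i_j}\le(1+\varepsilon)\mathrm{OPT}+n$. Job $j$ pays $(1+\varepsilon)^{i_j}$, plus $(1+\varepsilon)^i$ for each $i<i_j$ that ends a block. Averaged over the offsets, the extra payment is at most $(1+\varepsilon)^{i_j}/(K\varepsilon)=\varepsilon(1+\varepsilon)^{i_j}$. ∎

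The algorithm tries all offsets, so we fix this one.

A *description* of an object is a bit string from which a fixed polynomial-time decoder, seeing only the preprocessed instance, rebuilds it. It is *short* if it has $O_\varepsilon(m\log N)$ bits. All objects with short descriptions can be listed in time $N^{O_\varepsilon(m)}$.

### 2.1 Describing the large jobs

We use a result of Chakrabarty, Grant and Könemann [9, Section 3] on *priority line cover*. Points on a line have thresholds, and intervals have priorities and weights. Each point must lie in a chosen interval whose priority is at least its threshold. The natural LP for this problem has integrality gap at most $2$.

**Lemma 3.** Let $O$ be any prefix set and $0<\eta\le1$. There are a prefix set $O'\supseteq O$ with $c(O')\le(1+O_\varepsilon(\eta))c(O)$ and thresholds $\theta(t)\in\{0,\dots,n\}$ such that for every point $t$:

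- (a) If $\theta(t)>0$, some job $j\ge\theta(t)$ is active at $t$ in $O'$ but not in $O$.
- (b) The set of jobs $j>\theta(t)$ active at $t$ in $O$ has a description of $O_\varepsilon(\eta^{-1}\log N)$ bits.

*Proof.* Number the points consecutively and consider the dyadic intervals on these numbers. They have $H=O_\varepsilon(\log N)$ different heights.

The points covered by a step split into at most two *halves*. A *left half* is a suffix of a dyadic interval, and a *right half* is a prefix of one. We discuss right halves; everything is also done in mirror image for left halves. A right half is the disjoint union of at most $H$ maximal dyadic intervals, its *tiles*. Their left ends are its *anchors*.

*Offers.* Let $h$ be the right half of a step $(j,i)\in O$. A *rival* of $h$ is the right half of a step $(j',i)\notin O$ with $j'>j$. The half $h$ makes the following offers whenever a recipient exists.

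1. It offers $\eta$ to the rival that reaches farthest right among those containing the left end of $h$.
2. For each anchor $x$, it offers $\eta/H$ to the rival that reaches farthest right among those containing $x$.
3. For each tile and each $i'\le i$, consider the steps outside $O$ of level at most $i'$ that cover the tile. It offers $\eta/H$ to the one with the largest job.

Let $z_e$ be the total offered to step $e$ and its halves. Give a step of level $i$ the weight $\omega_e=(1+\varepsilon)^i$. Summing geometric series,

$$\sum_ez_e\omega_e=O_\varepsilon(\eta)\,\omega(O)=O_\varepsilon(\eta)\,c(O).$$

Let $\theta(t)$ be the largest $j$ such that the steps covering $t$ with job at least $j$ receive at least $1$ in total. If there is no such $j$, let $\theta(t)=0$. Then $z$ is a fractional priority cover of the points with positive threshold, using only steps outside $O$.

Round it, and add the chosen steps and all earlier steps of their jobs to $O$. Adding $e$ in this way costs $O_\varepsilon(\omega_e)$. This gives $O'$ and proves (a).

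*What has to be described.* Fix $t$, and call a step or half *large* if its job exceeds $\theta(t)$. Then

$$\text{the large steps covering } t \text{ receive less than } 1 \text{ in total.}\tag{2}$$

Let $w_0\subset w_1\subset\cdots$ be the dyadic intervals containing $t$. Let $\lambda_b$ be the least level of a large step outside $O$ that covers $w_b$, or $L+1$ if there is none. This sequence is non-decreasing, so it takes $O(H+L)$ bits.

For a large right half $h\ni t$, let $w_{b(h)}$ be its tile containing $t$. If the level of $h$ is below $\lambda_{b(h)}$, its step is in $O$, and the decoder can recognize this. Call the other large right halves of $O$ containing $t$ *irregular*. It remains to list them.

An irregular half $h$ is *explicit* if some rival contains both $t$ and the left end of $h$. By offer 1 and (2), there are fewer than $1/\eta$ explicit halves. We list their jobs.

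For any other irregular $h$, let $\sigma(h)\ge0$ be its level minus $\lambda_{b(h)}$. Let $\Delta(h)$ count its anchors $x\le t$ for which some rival contains $[x,t]$. Offers 2 and 3 of $h$ give at least $(\Delta(h)+\sigma(h)+1)\eta/H$ to large steps covering $t$. By (2),

$$\sum_h\bigl(\Delta(h)+\sigma(h)+1\bigr)<H/\eta .$$

Sort these halves by increasing $b(h)$, breaking ties by decreasing job. For each, write the increase in $b$, then $\sigma(h)$, then $\Delta(h)$, all in unary. This takes $O(H/\eta)$ bits.

*Decoding.* Read leftwards from $t$, the anchors of $h$ form an initial part of the sequence of distinct left ends of $w_{b(h)},w_{b(h)+1},\dots$. The first $\Delta(h)$ of them are those counted by $\Delta(h)$. Since $h$ is not explicit, there is a next anchor $x$, and no rival contains $[x,t]$.

The decoder knows $x$, $b(h)$ and the level of $h$. Consider the right halves that contain $[x,t]$ and have this level and this value of $b$. If one has a larger job than $h$, it is not a rival, so its step is in $O$. It is then irregular and was listed earlier. Thus $h$ is the unlisted one with the largest job.

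Together with $t$, $\theta(t)$ and the mirrored data for left halves, this proves (b). ∎

**Lemma 4.** There are a prefix set $S$ with $c(S)\le(1+O(\varepsilon))\mathrm{OPT}$ and thresholds $\theta(t)$ such that for every point $t$:

- (a) $\Phi_t(C(S))\le mt-2p_{\theta(t)}$.
- (b) The set $\mathrm{Big}(t)$ of jobs $j>\theta(t)$ active at $t$ in $S$ has a short description.

*Proof.* Start from the set $O$ of Lemma 2 and apply Lemma 3 for $m+1$ rounds. Choose $\eta=\Theta_\varepsilon(1/m)$ so that the cost grows by at most a factor $1+\varepsilon$ overall. Let $S$ be the result.

Let $Z$ be the set of jobs active at $t$ in $S$ but not in $O$. Let $\theta(t)$ be its $(m+1)$-th largest member, or $0$ if $|Z|\le m$. If $X$ attains the maximum in $\Phi_t(C(S))$, then

$$\Phi_t(C(S))\le\Phi_t(C(O))-p(Z\setminus X)\le mt-2p_{\theta(t)}.$$

Consider the round with the smallest threshold at $t$. If that threshold is positive, every round activates a new job at least that large. So in all cases it is at most $\theta(t)$. To obtain $\mathrm{Big}(t)$, restrict the set described in that round to jobs above $\theta(t)$, and add at most $m$ members of $Z$. ∎

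From now on $S$ and $\theta$ are those of Lemma 4.

### 2.2 Replacing the machines by tests

A *test* is a pair $\gamma=(t,q)$, where $t\in\mathcal T$ and $q\in\mathbb N^n$ has the following form. At most $m-1$ coordinates are points greater than $t$. All others equal $\max\{t+1,s+p_j\}$, for a common value $s\in\{t\}\cup\{d-p_k:d\in\mathcal T,\,k\in J\}$. Tests have short descriptions. The *demand* of $\gamma$ is

$$D(\gamma)=p(J)+\Phi_t(q)-mt .$$

Step $(j,i)$ *serves* $\gamma$ if $d_j^{i-1}<q_j\le d_j^i$. Each job has at most one such step.

A *chain* consists of one test $\gamma_t=(t,q^t)$ for each point, with $q^t$ coordinatewise non-decreasing in $t$. In a chain, the tests served by a step are consecutive.

**Lemma 5.**

- (a) If the steps of a closed set $A$ that serve $\gamma=(t,q)$ have total size at least $D(\gamma)$, then $\Phi_t(C(A))\le mt$.
- (b) There is a chain such that $S$ contains a step of $j$ serving $\gamma_t$ exactly when $j$ is active at $t$ in $S$. These steps have total size at least $D(\gamma_t)+2p_{\theta(t)}$.

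*Proof.* (a) The jobs with a serving step in $A$ have $C_j(A)\ge q_j>t$. Together they contribute at most $\Phi_t(q)$ to $\Phi_t(C(A))$. Every other job contributes at most its size, for a total of at most $p(J)-D(\gamma)$.

(b) Write $C=C(S)$. Let $s$ be the minimum of $t$ and the $m$-th smallest value $C_j-p_j$ among the jobs active at $t$. If fewer than $m$ jobs are active, let $s=t$. Then $s$ is non-decreasing in $t$. Put

$$q_j^t=\begin{cases}\min\{C_j,\max\{t+1,s+p_j\}\}&\text{if } C_j>t,\\ \max\{t+1,s+p_j\}&\text{otherwise.}\end{cases}$$

The minimum changes the value only on the set $X$ of active jobs with $C_j-p_j<s$, and $|X|\le m-1$. So these are tests, and they form a chain. Also $q_j^t\le C_j$ exactly when $j$ is active, which proves the first claim.

The term $p_j+t-q_j^t$ exceeds $t-s\ge0$ on $X$ and is at most $t-s$ elsewhere. Hence

$$\Phi_t(q^t)\le\sum_{j\in X}(p_j+t-C_j)+(m-1-|X|)(t-s).$$

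If $s<t$, at least $m-|X|$ active jobs have $C_j-p_j=s$. So, whether or not $s<t$, the right side is at most the maximum in the definition of $\Phi_t(C)$. Therefore $D(\gamma_t)$ is at most the total active size plus $\Phi_t(C)-mt$. Now apply Lemma 4(a). ∎

For the analysis we fix this chain. Let $I_e$ be the set of points whose tests are served by $e$.

### 2.3 Giving lengths to the points

Let $\delta$ be the largest power of two not exceeding $\varepsilon/\kappa$; in particular $\delta\le1/16$. A block $B$ of job $j$ has *density* $\rho_B=c(B)/p_j$. Its *resolution* $r_B$ is the power of two in $(\delta\rho_B/2,\delta\rho_B]$.

Let $e\notin S$ be a step of job $j$ in block $B$. A *piece* of $e$ is a maximal set of consecutive points $t\in I_e$ with $\theta(t)\ge j$. Its cost is $c(B)$. Steps, pieces and the sets $I_e$ inherit their size, density and resolution from the job and the block.

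Given lengths $y_t>0$, lay out consecutive segments of these lengths on the real line, starting at $0$. Let $\pi_t$ be the midpoint of the segment of $t$. The *span* of a set $Q$ of consecutive points is the union of their segments; it has length $y(Q)$. A point $t\in Q$ is *deep* in $Q$ if $\pi_t$ is more than $r_Q$ away from both ends of the span.

Put $y_{\min}=1/(|\mathcal T|\,p(J))$ and $y_{\max}=(1+\varepsilon)^L$.

**Lemma 6.** There are lengths $y_t\in[y_{\min},y_{\max}]$ and a set $\mathcal H$ of pieces such that:

- (a) $c(\mathcal H)\le32\varepsilon\,c(S)+2$.
- (b) Every piece $Q$ with $y(Q)\ge2\rho_Q$ is in $\mathcal H$.
- (c) Call the sets $I_e$ with $e\in S$ and the pieces in $\mathcal H$ *reference intervals*. For every $t$, those in which $t$ is deep have total size at least $D(\gamma_t)$.

*Proof.* Write $\langle x\rangle=\min\{1,x^+\}$. For $t\in Q$, let $\varphi_Q(t)=\langle d/r_Q-1\rangle$, where $d$ is the distance from $\pi_t$ to the nearer end of the span. Then $\varphi_Q(t)>0$ exactly when $t$ is deep in $Q$. If $\varphi_Q(t)<1$, the whole segment of $t$ lies within $4r_Q$ of an end. Hence

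$$\sum_{t\in Q}y_t\bigl(1-\varphi_Q(t)\bigr)\le8r_Q.\tag{3}$$

For a piece $Q$ put $z_Q=\langle y(Q)/\rho_Q-1\rangle$. Define the loss and the supply at $t$ by

$$\ell_t=\sum_{e\in S:\,t\in I_e}p_e\bigl(1-\varphi_{I_e}(t)\bigr),\qquad g_t=\sum_{\text{pieces }Q\ni t}p_Q\,z_Q\,\varphi_Q(t).$$

Both are continuous in $y$. Map $y$ to $y+2\ell-g$, truncated coordinatewise to $[y_{\min},y_{\max}]$. By Brouwer's theorem this map has a fixed point $y$.

If $g_t<2\ell_t$, then $y_t=y_{\max}$. This is at least $4r_B$ for all $B$, so $\ell_t=0$, a contradiction. Thus $g_t\ge2\ell_t$ for every $t$, with equality unless $y_t=y_{\min}$.

If $z_Q>0$, then $y(Q)>\rho_Q$, and (3) gives $\sum_{t\in Q}y_t\varphi_Q(t)\ge\rho_Q/2$. Using $g_t\le p(J)$, then (3), then (1),

$$\sum_Qc_Qz_Q\le2\sum_ty_tg_t\le4\sum_ty_t\ell_t+2\le32\sum_{e\in S}p_er_e+2\le32\varepsilon\,c(S)+2 .$$

We round $z$ separately in each size class $[2^i,2^{i+1})$. The deep points of a piece are consecutive, so the incidence matrix of pieces and deep points is totally unimodular. Hence there is an integral choice of no greater cost with two properties. It contains every piece with $z_Q=1$. And in each class, the number of chosen pieces in which $t$ is deep is at least the floor of the fractional number. Let $\mathcal H$ be this choice. This proves (a) and (b).

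Every piece containing $t$ has size at most $p_{\theta(t)}$. So the chosen pieces in which $t$ is deep have total size at least

$$g_t/2-\sum_{1\le 2^i\le p_{\theta(t)}}2^i\ \ge\ \ell_t-2p_{\theta(t)}.$$

By Lemma 5(b), the sets $I_e$ with $e\in S$ in which $t$ is deep have total size at least $D(\gamma_t)+2p_{\theta(t)}-\ell_t$. Adding the two bounds gives (c). ∎

### 2.4 The dynamic program

Let $\mu$ be the largest power of two not exceeding $\varepsilon/K$, and let $M=4/(\delta\mu)$. The *decision scale* of a block is $R_B=Mr_B$. Note that $\mu R_B\ge2\rho_B$.

The *scales* are the powers of two from $R_{\min}$ to $R_{\max}$. We take $R_{\min}$ at most $y_{\min}$ and all $r_B$, and $R_{\max}$ at least $2|\mathcal T|y_{\max}$ and all $R_B$. We need only $O_\varepsilon(N)$ scales.

Let $\mathcal F$ be a family of closed sets. A *plan* over $\mathcal F$ consists of an arbitrary chain and a rooted tree with the following properties.

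- The tree has one layer per scale, with the root at $R_{\max}$ and the leaves at $R_{\min}$.
- Each node is a non-empty set of consecutive points. The root is $\mathcal T$, the leaves are single points, and each inner node is partitioned by its one or two children.
- Each node $u$ stores a set $A_u\in\mathcal F$.

Node $u$ *pays* $c(A_u\setminus A_{\mathrm{parent}(u)})$, and the root pays for its whole set. The *cost* of the plan is the total payment.

For a node $v$ of scale $r$, let $\mathrm{load}_v(A)$ be the total size of the steps in $A$ that have resolution $r$ and serve the tests of all points of $v$. The plan is *valid* if

$$\sum_{v\ni t}\mathrm{load}_v(A_v)\ge D(\gamma_t)\quad\text{for every point }t.$$

**Lemma 7.** Suppose a valid plan over $\mathcal F$ has cost $\Gamma\le2n^2/\varepsilon$. Then a schedule of cost at most $\Gamma+1$ can be found in time $|\mathcal F|^{O(1)}N^{O_\varepsilon(m)}$.

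*Proof.* Let $A$ be the union of the stored sets of a valid plan. It is closed, and each of its steps is paid for at least once. The steps counted for $t$ serve $\gamma_t$, and each is counted at only one scale. By Lemmas 5(a) and 1, $C(A)$ is feasible. So it suffices to find a cheap valid plan.

Let $Z$ be $|\mathcal T|$ times the number of scales. Round each payment up to a multiple of $1/Z$. This adds at most $1$ in total and leaves polynomially many budgets.

A state specifies a node $u$ by its scale, its first and last test, and its set $A_u$. The two tests must agree if $u$ is a single point. The state also gives a budget for the payments strictly below $u$. Its value is the minimum, over all subtrees within this budget, of

$$\max_{t\in u}\Bigl(D(\gamma_t)-\sum_{v\ni t,\ v\text{ in the subtree of }u}\mathrm{load}_v(A_v)\Bigr).$$

The two tests determine $\mathrm{load}_u$, so the values at leaves are immediate.

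At an inner node we enumerate the states of its one or two children. We require that they partition $u$, inherit its first and last test, and have tests in coordinatewise non-decreasing order. Their payments and budgets together must fit the budget of $u$. We minimize the largest value of a child and subtract $\mathrm{load}_u(A_u)$.

Finally we take the least budget for which a root state has value at most $0$, including the root's own payment. ∎

### 2.5 A cheap plan with short descriptions

We use the chain of Lemma 5 and the lengths of Lemma 6. Choose $\xi$ uniformly from $[0,R_{\max}/2)$. The *cells* of scale $R$ are the intervals $[iR-\xi,(i+1)R-\xi)$ for $i\in\mathbb Z$. Each cell containing some midpoint $\pi_t$ gives a node, consisting of those points $t$. By the choice of $R_{\min}$ and $R_{\max}$, the nodes form a tree as required.

The *windows* of scale $R$ are the unshifted intervals $[i\mu R,(i+1)\mu R]$. For a node $u$ of scale $R$, such a window is *near* $u$ if it is within distance $4K\mu R$ of the cell of $u$. We define two sets.

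- $E_u$ is the smallest closed set containing every step that has decision scale at most $R$ and a reference interval whose span contains a window near $u$.
- $Z_u$ is the smallest closed set containing every step that has decision scale exactly $R$ and a reference interval containing a point of $u$.

**Lemma 8.** $E_u$ has a short description.

*Proof.* There are $O_\varepsilon(1)$ windows near $u$. Consider one that lies within the span of $\mathcal T$; the others contribute nothing. Let $t'$ and $t''$ be the first and last points whose segments meet its interior. Let $t^*$ minimize $\theta$ between them, endpoints included.

Take a step $e$ of job $j$ with decision scale at most $R$. For a reference interval of $e$ to contain the window, $e$ must serve $\gamma_{t'}$ and $\gamma_{t''}$. Assume that it does.

- Suppose $j\le\theta(t^*)$. Either $e\in S$, or the window lies in the span of a piece of $e$. That piece has length at least $\mu R\ge2\rho_e$, so it is in $\mathcal H$. In both cases $e$ qualifies.
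- Suppose $j>\theta(t^*)$. No piece of $e$ contains $t^*$, so $e$ qualifies exactly when $e\in S$. By Lemma 5(b), this means $j\in\mathrm{Big}(t^*)$.

So it suffices to record $R$ and, for each window, $\gamma_{t'}$, $\gamma_{t''}$, $\theta(t^*)$ and $\mathrm{Big}(t^*)$. ∎

The set $Z_u$ need not have a short description, so we replace it.

**Lemma 9.** Let $u$ have scale $R$. There is a closed set $X_u\supseteq E_u$ with a short description such that

$$c(X_u\setminus E_u)\le(1+\varepsilon)\,c(Z_u\setminus E_u)$$

and $\mathrm{load}_v(X_u)\ge\mathrm{load}_v(Z_u)$ for every descendant $v$ of scale $R/M$.

*Proof.* There are at most $M$ such descendants. Consider the blocks with decision scale $R$. The *type* of such a block records its number of steps, how many of them lie in $E_u$, and which of these descendants each step serves entirely. There are $O_\varepsilon(1)$ types.

We start from $E_u$ and treat each type separately. Let $g=\lceil\kappa/\varepsilon\rceil$. Among the blocks of the type that meet $Z_u\setminus E_u$, copy $Z_u$ on the $g$ most expensive ones. If there are at most $g$, we are done.

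Otherwise let $c^*$ be the least cost of a copied block. The *candidates* are the other blocks of the type with cost at most $c^*$, sorted by non-decreasing density. For each position $k$ not in $E_u$, let $P_k$ be the total size of the candidates whose $k$-th step is in $Z_u$. Add the $k$-th steps of the shortest prefix of candidates with total size at least $P_k$.

Since $P_k$ is non-increasing in $k$, the result is closed. For each type and position it has at least the total size that $Z_u$ has. This gives the claim on loads.

The $k$-th step of a block $B$ costs $\alpha_kc(B)$, where $\alpha_k$ depends only on the type and $\sum_k\alpha_k=1$. Without its last block, a non-empty chosen prefix has size below $P_k$ and uses the lowest densities. So it costs no more than the candidates counted in $P_k$. The excess over all positions is therefore at most $c^*$. By (1), the copied steps outside $E_u$ cost at least $gc^*/\kappa\ge c^*/\varepsilon$. This proves the cost bound.

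The description consists of $R$, $E_u$, the first and last tests of the descendants, the copied steps, and the prefix lengths. ∎

Let $A_u$ be the union of the sets $X_{u'}$, where $u'$ ranges over $u$ and its $\log_2M$ nearest ancestors. It is closed and has a short description.

**Lemma 10.** This plan is valid, and its expected cost is at most $(1+O(\varepsilon))\mathrm{OPT}$.

*Proof.* *Validity.* Let $t$ be deep in a reference interval of a step $e$ in block $B$. Let $v$ and $u$ be the nodes containing $t$ at scales $r_B$ and $R_B$. Then $e\in Z_u$. All midpoints in $v$ are within $r_B$ of $\pi_t$, so $e$ serves all of $v$. Thus $e$ is counted in $\mathrm{load}_v(Z_u)$, and

$$\mathrm{load}_v(Z_u)\le\mathrm{load}_v(X_u)\le\mathrm{load}_v(A_v).$$

Distinct reference intervals containing $t$ belong to distinct steps. Summing over the scales and applying Lemma 6(c) proves validity.

*Charging.* Let $u^+$ be the parent of $u$, with $E_{u^+}=\emptyset$ at the root. Since $A_u\setminus A_{u^+}\subseteq X_u\setminus E_{u^+}$, node $u$ pays at most

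$$c(E_u\setminus E_{u^+})+(1+\varepsilon)\,c(Z_u\setminus E_u).\tag{4}$$

We charge this to *runs*. The run of a step $e\in S$ has weight $c_e$. Its members are the spans of the non-empty sets $I_{e'}$, where $e'\in S$ is $e$ or a later step of its block. The run of a piece in $\mathcal H$ has the span of the piece as its only member, and the cost of its block as weight. So every run consists of at most $K$ adjacent intervals, and the total weight is $c(S)+c(\mathcal H)$.

Consider a run of block $B$ and a node $u$ of scale $R$. The run is *present* at $u$ if $R\ge R_B$ and a member contains a window near $u$. It is *charged* at $u$ in two cases:

- (i) It is present at $u$ but not at $u^+$.
- (ii) $R=R_B$, the run meets the cell of $u$, and it is not present at $u$.

Every step counted in (4) has its own run charged at $u$, or lies in the block of a piece whose run is charged at $u$. The two sets in (4) are disjoint. So (4) is at most $1+\varepsilon$ times the weight charged at $u$.

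*Each run is charged at only one scale.* Call a run *long* at scale $R$ if a member contains a window of that scale. It is then long at all smaller scales. A member containing no window has length below $2\mu R$. Walking along the run, we obtain:

$$\begin{gathered}\text{if a run is long at scale }R,\text{ each of its locations is within }2K\mu R\\ \text{of a window of scale }R\text{ contained in a member.}\end{gathered}\tag{5}$$

Let $R^*$ be the largest scale at least $R_B$ at which the run is long, or $R_B$ if there is none. In case (ii), statement (5) shows that the run is not long at $R_B$, so $R=R^*$.

In case (i) we have $R\le R^*$. Suppose $R<R^*$. The run has a location within $4K\mu R$ of the cell of $u$. By (5) at scale $2R$, a member contains a window of scale $2R$ within a further $4K\mu R$. That window is near $u^+$, a contradiction. So again $R=R^*$.

If $R^*=R_{\max}$, there is only one node of this scale. Otherwise the run is not long at $2R^*$, so its length is at most $4K\mu R^*$. Every cell at which it is charged then touches a fixed interval of length $12K\mu R^*$, which does not depend on $\xi$. The expected number of such cells is at most $1+12K\mu\le1+12\varepsilon$.

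The expected cost is thus at most $(1+\varepsilon)(1+12\varepsilon)(c(S)+c(\mathcal H))$. Lemmas 4 and 6(a), with $\mathrm{OPT}\ge1/\varepsilon$, finish the proof. ∎

The algorithm lists the family $\mathcal F$ of all closed sets with short descriptions and runs the dynamic program of Lemma 7. By Lemma 10, some shift gives a valid plan over $\mathcal F$ of cost $(1+O(\varepsilon))\mathrm{OPT}\le2n^2/\varepsilon$. Rescaling $\varepsilon$ gives our main result.

**Theorem 11.** For every $\varepsilon>0$, GSP with identical release dates on $m$ identical machines with preemption and migration has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $N^{O_\varepsilon(m)}$. In particular, it has a PTAS for every fixed $m$, for arbitrary binary-encoded numbers.

## 3 Unbounded number of machines

The notation of this section is independent of Section 2. We reduce from 2-CSP, where each constraint lists the allowed value pairs for two distinct variables.

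**Theorem 12** (Guruswami, Lin, Ren, Sun and Wu [13, Theorem 1.2])**.** Assume ETH. There is a constant $\beta_0\in(0,1)$ with the following property. Given a satisfiable 2-CSP with $k$ variables, $O(k)$ constraints and alphabet size $a$, finding an assignment that violates at most a $\beta_0$ fraction of the constraints is impossible in time $f(k)\,a^{O(k^\alpha)}$, for any computable $f$ and any $\alpha<1$.

Let the alphabet be $\{1,\dots,a\}$ and let there be $\ell=O(k)$ constraints. We may assume that each variable $v$ occurs in $\deg(v)\ge1$ of them, so $k\le2\ell$. Put $\beta=\beta_0/2$ and $B=\lceil656\,\ell/\beta\rceil$.

### 3.1 A hard covering instance

An *optional job* has a size $p$, an early deadline $d$ and a late deadline $d'$. It is free until $d$, has a fixed cost until $d'$, and has infinite cost afterwards. *Postponing* it to $d'$ lowers $W_t$ by its *contribution*

$$\min\{p,(d'-t)^+\}-\min\{p,(d-t)^+\}.$$

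We define *checkpoints* with demands, which the contributions must cover. The *left* checkpoints make each variable and each constraint choose a value. The *right* checkpoints compare these choices. There we use $B^i$ jobs at a time for the $i$-th comparison, so that the jobs of earlier comparisons are negligible.

**Right checkpoints.** Variable $v$ has two *sites*, $2v-1$ and $2v$. Its value $x$ has *position* $x$ in the first and $a+1-x$ in the second. Put $u(i,z)=B^{(i-1)a+z}$.

For each site $i$ of $v$ and each $z\in\{1,\dots,a\}$ there is a checkpoint at time $T^*-u(i,z)$, where $T^*$ is fixed below. Its demand is $(1-1/B)\deg(v)\,B^iu(i,z)$.

**Gadgets and bundles.** There is one *gadget* per variable, followed by one per constraint. The values of a constraint gadget are its allowed pairs, numbered from $1$.

A *bundle* of weight $w$ for site $i$ consists of $wB^i$ optional jobs of cost $B^{-i}$ each, with a common size and late deadline. Its *height* is $B^i$ times that size.

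- Each value of a variable $v$ has a bundle for each of the two sites $i$ of $v$. If the value has position $z$ there, the bundle has weight $\deg(v)$, size $u(i,z)$ and late deadline $T^*-u(i,0)$.
- Each value of a constraint has a bundle of weight $1$ for each of the four sites $i$ of its variables. Its late deadline is $T^*-u(i,z)$, where $z$ is the position of the value that the pair gives to the variable of site $i$.

In both cases we call $z$ the position of the bundle.

Order the variable bundles by $(i,z)$. Their heights are increasing powers of $B$, the last being $B^{2k(a+1)}$. Continue with the constraint bundles, ordered by constraint and then by value, and choose their sizes so that their heights are the next powers of $B$. These sizes exceed $B^{2ka}$.

Let $\omega_g$ be the total weight of the bundles of one value of gadget $g$. It is $2\deg(v)$ or $4$, so $\sum_g\omega_g=8\ell$.

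**Left checkpoints.** The gadgets are laid out in order. A gadget with $b$ values has *ascending* groups of checkpoints labelled $1,\dots,b$, followed by *descending* groups labelled $b,\dots,1$. Each bundle has its own checkpoint, its *home*.

For a variable $v$, every group is one checkpoint. The two groups labelled $x$ are the homes of the bundles of value $x$, first for site $2v-1$ and then for site $2v$. For a constraint, the ascending group $x$ consists of the homes of the four bundles of value $x$, in order. Each of its descending groups is one checkpoint that is not a home. Thus the homes appear in order of increasing height.

Let $G$ be one more than the total size of all bundles, and let $U=(a^2+1)G$. A checkpoint labelled $x$ has demand $U+xG$, plus the total size of the bundle whose home it is, if any.

Each value $x$ of gadget $g$ has two *selectors*. These are optional jobs of size $U+xG$ and cost $2\omega_g$. The first covers all ascending groups and the descending groups with label above $x$. The second covers the ascending groups with label above $x$ and all descending groups. Both ranges are contiguous.

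**Times.** Let $\Lambda$ be one more than the total size of all optional jobs plus the largest demand. Put the $r$ left checkpoints at $\Lambda,2\Lambda,\dots,r\Lambda$, and set $T^*=(r+1)\Lambda+B^{2ka}$.

The early deadline of a bundle job lies in the gap before its home. That of a selector lies in the gap before its range. We place them so that the intervals $[d-p,d]$ lie in these gaps and have disjoint interiors. The late deadline of a selector is the last checkpoint of its range plus its size.

A selector now contributes its size on its range and $0$ at all other checkpoints. A bundle job contributes $0$ at the checkpoints before its home, and its size at all other left checkpoints.

At the right checkpoint $(i,z')$, with $u=u(i,z')$, every bundle job contributes at most $u$. Moreover:

- Jobs of sites after $i$ contribute $0$.
- A job in a variable bundle of site $i$ and position $z$ contributes at least $(1-1/B)u$ if $z'\le z$, and at most $u/B$ otherwise.
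- A job in a constraint bundle of site $i$ and position $z$ contributes at least $(1-1/B)u$ if $z'>z$, and $0$ otherwise.

**Lemma 13.** A satisfying assignment gives a cover of cost $40\ell$. From any cover of cost at most $(40+\beta)\ell$ we can compute in polynomial time an assignment violating at most $2\beta\ell$ constraints.

*Proof.* Given a satisfying assignment, postpone in each gadget the two selectors and the bundles of its value $x$. This costs $\sum_g5\omega_g=40\ell$.

Labels below $x$ are covered by one selector, and labels above $x$ by two. Label $x$ is covered by one selector together with the bundles. In a site of $v$ where its value has position $z$, the variable bundle covers the positions up to $z$. The $\deg(v)$ constraint bundles cover the rest.

Now take a cover of cost at most $(40+\beta)\ell$, and put $\zeta=41\ell/B$. Every gadget needs a selector of each kind, because of its two groups labelled $1$. Call the gadget *good* if it uses exactly two selectors, and *bad* otherwise.

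In a good gadget, let the first and second selector have values $x$ and $x'$. If $x'>x$, the ascending group $x'$ receives less than $U+(x+1)G$, which is too little. The case $x>x'$ is symmetric. So $x=x'$. We call this the value of the gadget, and we call its bundles *prescribed*.

At the home of a prescribed bundle, the bundles must contribute at least its weight times its height. Later bundles contribute nothing. Earlier ones contribute at most a $1/B$ fraction of this height per unit of cost. So the cover spends at least the weight minus $\zeta$ on each prescribed bundle.

There are at most $8\ell$ prescribed bundles, and a bad gadget spends at least $6\omega_g$ on selectors. Let $Y$ be the cost spent on bundles that are not prescribed. Then

$$\sum_{g\text{ bad}}\omega_g+Y\le\beta\ell+8\ell\zeta.\tag{6}$$

Give each variable with a good gadget its value, and the others any value. At most $\sum_{g\text{ bad}}\omega_g$ constraints have a bad gadget or a variable with a bad gadget.

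The gadget value of any other violated constraint disagrees with one of its variables $v$. The two sites of $v$ order the values oppositely. So in one of them, say $i$, the constraint's prescribed bundle has a position greater than the position $z$ of the value of $v$. Let $b_i$ count such constraints at site $i$, and let $Y_i$ be the part of $Y$ spent at this site.

If $b_i>0$, consider checkpoint $(i,z+1)$ and measure in units of $B^iu(i,z+1)$. The prescribed constraint bundles of site $i$ contribute at most $\deg(v)-b_i$. Its non-prescribed bundles contribute at most $Y_i$. The prescribed variable bundle and all earlier sites contribute at most $1/B$ per unit of cost, hence at most $\zeta$ together. The demand is at least $\deg(v)-\zeta$, so $b_i\le Y_i+2\zeta$.

There are at most $4\ell$ sites. By (6), at most $\beta\ell+16\ell\zeta\le2\beta\ell$ constraints are violated. ∎

### 3.2 Creating the demands

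**Lemma 14.** Let $m=16\ell B^{2k}$. We can add jobs with hard deadlines and zero cost so that the following holds on $m$ machines. Every schedule of finite cost gives a cover of the same cost, and the cover built from a satisfying assignment gives feasible deadlines.

*Proof.* Treat time $0$ as a checkpoint of demand $0$, and write $D_t$ for the demands. Let $W^0_t$ be the value of $W_t$ for the optional jobs at their early deadlines. For consecutive checkpoints $t<t'$ put

$$F=m(t'-t)+(D_{t'}-D_t)-(W^0_{t'}-W^0_t).$$

Then $0<F<2m(t'-t)$. For a gap of length $\Lambda$, this follows from the choice of $\Lambda$. Between two right checkpoints, $W^0$ is constant and both demands are at most $\ell B^{2k}(t'-t)$.

Add $2m$ jobs of size $F/(2m)$ with hard deadline $t'$. We scale all times and sizes by $2m$ at the end, to make them integers.

For any set of postponed jobs, $W_t-mt$ at a checkpoint now equals $D_t$ minus their total contribution. By Lemma 1, the optional jobs that miss their early deadlines in a schedule of finite cost form a cover.

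Now take the cover built from a satisfying assignment. It postpones at most $8\ell B^{2k}+6\ell$ jobs. The intervals $[d-p,d]$ of the other optional jobs have disjoint interiors. So the optional jobs add at most $m$ to the slope of $W_t$.

Within each gap, $W_t-mt$ is therefore non-increasing until time $t'-F/(2m)$, and increasing afterwards. It is non-increasing after the last checkpoint. Being at most $0$ at all checkpoints, it is at most $0$ everywhere. Lemma 1 gives feasibility. ∎

Multiplying the costs by $B^{2k}$ makes them integers. All numbers have bit length polynomial in $k$ and $a$. Thus $m=k^{O(k)}$, and the instance is built in time $k^{O(k)}a^{O(1)}$.

Put $\varepsilon_0=\beta/40$. By Lemmas 13 and 14, a $(1+\varepsilon_0)$-approximate schedule for a satisfiable instance yields an assignment violating at most $\beta_0\ell$ constraints. A running time of $f(m)N^{O((\log m)^\alpha)}$ would become $f'(k)\,a^{O((k\log k)^\alpha)}$ for a computable $f'$. For $\alpha<1$ this contradicts Theorem 12.

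**Theorem 15.** Assume ETH. There is a constant $\varepsilon_0>0$ such that GSP with identical release dates and binary-encoded sizes, on $m$ identical machines with preemption and migration, has no $(1+\varepsilon_0)$-approximation algorithm with running time $f(m)N^{O((\log m)^\alpha)}$, for any computable $f$ and any $\alpha<1$. In particular, it has no PTAS when $m$ is part of the input.
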